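# Surplus Weights in Binary Feed-Forward Neural Networks

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

An Ising weight cannot be set to zero, so a rule is unrealizable also when the student has units that the teacher lacks. Gibbs learning in such a student is studied rigorously, for Gaussian inputs and an energy that counts errors. A fixed fraction of the student's units, strictly between 0 and 1, is surplus, and the teacher may have extra units as well. Let $\alpha$ be the number of examples per weight, $T\ge0$ the temperature and $\Lambda=\min(\sqrt\alpha,\alpha/T)$. For a large perceptron it is proved that $\epsilon_g-\epsilon_{opt}$ lies between $e^{-C\Lambda}$ and $e^{-c\Lambda}$ once $\Lambda$ exceeds a constant. At any fixed temperature, zero included, the learning curve is thus a stretched exponential in $\alpha$. The replica result for a student that is only too small is $(\ln\alpha/\alpha)^2$, although the error depends on the overlap in the same way. For a tree committee machine with surplus hidden units and no input noise, optimal learning is proved at finite $\alpha$, in the limit of many inputs per unit followed by many hidden units. The constants are not determined.

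## 1. Introduction

A student network that lacks some of the units of its teacher cannot reproduce the teacher's rule. Sporre [1] treated this case by the replica method for two machines with binary weights, the perceptron and the tree committee machine. The missing units act as noise, and the perceptron was found to approach its optimal error as $(\ln\alpha/\alpha)^2$. An upper bound of the same form is due to Haussler *et al.* [2]. Power laws have also been found for mismatched weights [3] and for noisy committee machines with continuous weights [4].

Here the opposite mismatch is considered. With continuous weights a student that is too large can switch off what it does not need. With Ising weights it cannot, and the generalization error is the same function of the overlap as in [1]. It is then natural to ask whether the learning curve is also the same. The question does not seem to have been asked. The counting bounds of [2] give only $O(\alpha^{-1/2})$, since exponentially many students now attain the optimal error.

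It will be shown that the two cases are very different. Flipping a fraction $d$ of the useful weights changes the answers to a fraction of order $\sqrt d$ of the examples. A small student uses this to fit the noise, which produces the power law. With surplus weights, the students that compete for the lowest energy already disagree on a finite fraction of the examples, and the flips add only $O(d)$ to the disagreement. What remains is the entropy of the flips, priced at a temperature of order $\sqrt\alpha$. The surplus weights act as a heat bath, even at $T=0$.

The proof uses the frozen structure predicted by Krauth and Mézard [5]. For the storage problem, isolation of typical solutions is the subject of [6], [7], [8], and its persistence at positive temperature is argued in [9]. A version with constants uniform in $\alpha$, valid for randomly thinned sets of students, is needed here and is proved from the beginning. Several tools are borrowed. Random thinning as a route to random energy statistics appears in [10]. A first moment bound for many replicas is combined with Ramsey's theorem in [11]. The counting of low-lying states by perturbing the disorder is in the spirit of [12], and the removal of one example is the cavity method [13].

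The perceptron is treated in section 2. After a look at the high temperature limit (2.1), the free energy at fixed overlap is estimated (2.2) and the learning curve is deduced (2.3). In section 3 the tree committee machine is reduced to the same estimate. The isolation property is proved in appendix A and the free energy bounds in appendix B. No replica assumption is made.

## 2. A Large Binary Perceptron with Surplus Weights

The student has $N$ inputs and the teacher $M$, of which $N_0$ are common to both. All weights are $\pm1$, all inputs are independent standard Gaussians, and each machine outputs the sign of its weighted sum. Put
$$\rho=N_0/N,\qquad \kappa=\sqrt{N_0/M}.$$
Throughout, $(\rho,\kappa)$ stays in a fixed compact subset of $(0,1)\times(0,1]$. In the main text the positive constants $c,C$ depend only on this set, and may change from line to line. The model of [1] has $\rho=1$ and is excluded. For $\kappa=1$ the student contains the teacher.

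A student is written $w=(u,z)$, where $u$ holds the shared weights and $z$ the surplus ones. The teacher's weights on the shared inputs are $v$. With $R=u\cdot v/N_0$ the generalization error is
$$\epsilon_g=\frac1\pi\arccos(\gamma R),\qquad \gamma=\kappa\sqrt\rho. \tag{2.1}$$
Its optimal value $\epsilon_{opt}$ is taken at $R=1$, and since $0<\gamma<1$,
$$c(1-R)\le\epsilon_g-\epsilon_{opt}\le C(1-R). \tag{2.2}$$

There are $P=\alpha N$ independent examples. Let $H(w)$ be the number that $w$ answers correctly, so that the training energy is $P-H$. The trained student is drawn with weight $e^{H/T}$. At $T=0$ it is any maximizer of $H$. "With high probability" refers to $N\to\infty$ at fixed $\alpha$ and $T$. Define
$$\Lambda=\min(\sqrt\alpha,\ \alpha/T).$$

**Theorem 1.** *There are constants $c,C,\Lambda_0$ such that, if $\Lambda\ge\Lambda_0$, then with high probability*
$$e^{-C\Lambda}\le\epsilon_g-\epsilon_{opt}\le e^{-c\Lambda}. \tag{2.3}$$
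*At $T=0$ this holds for all minimizers of the training energy at once.*

By (2.2), bounds of the same form hold for the fraction of wrong shared weights.

### 2.1. High Temperature Limit

This limit is not used in the proofs, but it explains the form of $\Lambda$. When $\alpha,T\to\infty$ at fixed $\alpha/T$, the free energy per weight divided by $T$ is, up to a constant,
$$\frac{\alpha}{\pi T}\arccos(\gamma R)+\rho\left[\frac{1-R}2\ln\frac{1-R}2+\frac{1+R}2\ln\frac{1+R}2\right]. \tag{2.1.1}$$
Apart from the factor $\rho$ this is the expression in [1], so the limit does not tell a large student from a small one. At its minimum $1-R$ is exponentially small in $\alpha/T$. Theorem 1 says that this behavior persists down to $T\approx\sqrt\alpha$, and that further cooling changes the exponent by at most a constant factor.

### 2.2. The Free Energy at Fixed Overlap

The main estimate is stated in a form that covers both machines. Fix $B\ge1$. A family of vectors $y(z)$ is called *sparse* if, for every $z_0$ and $\ell>0$,
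$$\#\{z:|y(z)-y(z_0)|\le\ell\}\le\exp\left(BN\ell^{7/4}+o(N)\right). \tag{2.2.1}$$

A *system* consists of the following.

- A set of states $\Sigma=U\times Z$ with $|Z|\ge e^{N/B}$ and $|\Sigma|\le2^N$.
- A sparse family $y(z)$ with $|y(z)|^2=1-\delta$, and vectors $p_\mu(u)$, orthogonal to all the $y(z)$, with $|p_\mu(u)|^2=\delta$.
- Fields
$$h_\mu(w)=a_\mu+g_\mu\cdot x_\mu(w),\qquad x_\mu(u,z)=p_\mu(u)+y(z),\qquad \mu=1,\dots,P. \tag{2.2.2}$$
The $g_\mu$ are standard Gaussian vectors, the $a_\mu$ are identically distributed with $\mathbb Ea^2\le B$, and all are independent.

The system is *homogeneous* if $p_\mu=p$ does not depend on $\mu$ and the family $p+y$ on $\Sigma$ is also sparse. With $\theta$ the unit step function and $\Omega\subset\Sigma$, put
$$H=\sum_\mu\theta(h_\mu),\qquad Q(\Omega)=\sum_{w\in\Omega}e^{\beta H(w)},\qquad \Phi(\Omega)=\mathbb E\ln Q(\Omega),\qquad F=\mathbb E\max_\Sigma H.$$

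**Proposition 2.** *There are $b\ge1$, $\alpha_0\ge b^2$ and $C$, depending only on $B$, such that for every homogeneous system with $\alpha\ge\alpha_0$ the following hold, with $\beta_*=b/\sqrt\alpha$.*

*(i) At $\beta=\beta_*$, $\ \Phi(\Sigma)\le\beta_*F+o(N)$.*

*(ii) For $0<\beta\le\beta_*$ and $u_0\in U$,*
$$\ln|U|\le\Phi(\Sigma)-\Phi(\{u_0\}\times Z)\le C(\ln|U|+N\delta)+o(N). \tag{2.2.3}$$
*For the upper bound it is assumed that $a$ has a density bounded by $B$.*

The proof is given in the appendices. Statements of this kind are proved for arbitrary sequences of systems. The error terms are therefore uniform over systems sharing $B$ and the $o(N)$ in (2.2.1).

Now consider the following *Gaussian model*. Students and teacher are unit vectors
$$W(u,z)=\sqrt\rho\,\hat u+\sqrt{1-\rho}\,\hat z,\qquad V=\kappa\hat v+\sqrt{1-\kappa^2}\,\hat n, \tag{2.2.4}$$
where the unit vectors $\hat u$ (including $\hat v$), the $\hat z$ and $\hat n$ lie in three mutually orthogonal spaces. An example is a standard Gaussian vector $\xi$, and $w$ answers it correctly if $(W\cdot\xi)(V\cdot\xi)>0$. Then (2.1) holds with $R=\hat u\cdot\hat v$. It is assumed that there are at most $2^N$ students, that $|Z|\ge e^{cN}$, and that the family $W$ is sparse.

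A *shell* is a set $U$ of values of $u$ with a common $R$. Define
$$\mathcal F_U=T\ln\sum_{w\in U\times Z}e^{H(w)/T},$$
read as the maximum of $H$ when $T=0$, and write $\mathcal F_v$ for the shell $\{v\}$.

**Lemma 3.** *Let $\alpha\ge\alpha_0$ and $\beta=\min(1/T,\beta_*)$. In the Gaussian model every shell satisfies*
$$\beta\,\mathbb E(\mathcal F_U-\mathcal F_v)\ \ge\ \ln|U|-C\Lambda N(1-R)-o(N), \tag{2.2.5}$$
$$\beta\,\mathbb E(\mathcal F_U-\mathcal F_v)\ \le\ C\ln|U|+(C-c\Lambda)N(1-R)+o(N). \tag{2.2.6}$$

*Proof.* Let $\tau=\operatorname{sgn}(V\cdot\xi)$ and $t=\tau\,\hat v\cdot\xi$. Let $g$ be $\tau$ times the part of $\xi$ orthogonal to $\hat v$ and $\hat n$. It is standard Gaussian and independent of $t$. On the shell,
$$\tau\,W\cdot\xi=\sqrt\rho\,Rt+g\cdot\left(\sqrt\rho\,(\hat u-R\hat v)+\sqrt{1-\rho}\,\hat z\right).$$
Division by $\sqrt{1-\rho R^2}$ increases all distances and gives a homogeneous system with
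$$a=\frac{\sqrt\rho\,Rt}{\sqrt{1-\rho R^2}},\qquad \delta=\frac{\rho(1-R^2)}{1-\rho R^2}\le C(1-R).$$
Here $\mathbb Et^2=1$ and the density of $t$ is below 1, so $a$ has a bounded density for $R\ge1/2$. One value of $B$ serves all shells.

We have $\beta\,\mathbb E\mathcal F_U=\Phi(U\times Z)+o(N)$. For $1/T\le\beta_*$ this is the definition. Otherwise it follows from Proposition 2(i), since $\mathcal F_U$ increases with $T$. Note also that $\Lambda\le\alpha\beta\le b\Lambda$.

Next a single $u_0\in U$ is compared with $v$. On $\{u_0\}\times Z$ the fields are $\sqrt\rho\,t_R+\sqrt{1-\rho}\,g\cdot\hat z$, where $t_R=\tau\,\hat u_0\cdot\xi$. The law of $|t_R|$ does not depend on $R$, and the conditional probability that $t_R>0$ given $|t_R|$ increases with $R$. Hence there is a coupling with $t_R\le t_1$.

Replace $t_R$ by $t_1$ in one example at a time. An example contributes $\ln(1+(e^\beta-1)Y)$ to $\ln Q$, where $Y$ is the weight of the students answering it correctly under the Gibbs measure of the other examples. The replacement increases $Y$, on average by $\epsilon_g(R)-\epsilon_{opt}$. Since $\beta\le1$, the derivative with respect to $Y$ lies between $\beta/2$ and $2\beta$. By (2.2),
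$$c\Lambda N(1-R)\le\Phi(\{v\}\times Z)-\Phi(\{u_0\}\times Z)\le C\Lambda N(1-R).$$
Together with (2.2.3) this gives (2.2.5), and also (2.2.6) for $R\ge1/2$.

For $R<1/2$, Hoeffding's inequality and a union bound give
$$\Phi(U\times Z)\le N\ln2+\beta P(1-\epsilon_g(R))+2\beta\sqrt\alpha\,N,$$
while $\Phi(\{v\}\times Z)\ge\beta P(1-\epsilon_{opt})$. As $\beta\sqrt\alpha\le b$, (2.2.6) follows again. ∎

### 2.3. The Learning Curve

*Proof of Theorem 1.* The perceptron is the Gaussian model with $\hat u=u/\sqrt{N_0}$ and $\hat z=z/\sqrt{N-N_0}$. A ball of radius $\ell\le2$ holds at most $\exp[\frac14N\ell^2\ln(4e/\ell^2)]$ students, so $W$ is sparse.

Take as shells the sets with a given fraction $d=(1-R)/2$ of wrong shared weights. Then
$$\rho Nd\ln(1/d)\le\ln|U|\le Nd\ln(e/d).$$
Changing one example changes $\mathcal F_U$ by at most 1, and there are at most $N+1$ shells. By the bounded differences inequality, all $\mathcal F_U$ are within $N^{2/3}$ of their means with high probability. So the shells whose means fall short of the largest by a fixed positive multiple of $N$ have exponentially small Gibbs weight, and contain no ground state at $T=0$.

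Let $c'$ be small and $\Lambda_0$ large. For $d\ge e^{-c'\Lambda}$ the right side of (2.2.6) is at most $-Nd+o(N)$. These shells are excluded, which gives the upper bound in (2.3).

Let $d_*=e^{-C'\Lambda}$ with $C'$ large. For the shell nearest to $d_*$ the right side of (2.2.5) is at least $Nd_*-o(N)$. For $d\le d_*^2$ the right side of (2.2.6) is at most $CNd_*^2\ln(e/d_*^2)+o(N)$, which is below $Nd_*/2$ when $\Lambda_0$ is large. These shells are excluded too, which gives the lower bound. ∎

## 3. A Binary Committee Machine with Surplus Hidden Units

The student now has $K$ hidden units and the teacher $L$, both odd. Each unit is an Ising perceptron with $n$ Gaussian inputs, so $N=Kn$, and each machine outputs the majority of its units. The receptive fields are disjoint, except that $K_0$ student units have the same fields as $K_0$ teacher units. In the language of [1] there is no input noise. Put
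$$\rho=K_0/K,\qquad\kappa=\sqrt{K_0/L},$$
with the same restriction as before.

If the $k$th shared unit has overlap $R_k$ with its teacher unit, let
$$R=\frac1{K_0}\sum_{k=1}^{K_0}\frac2\pi\arcsin R_k. \tag{3.1}$$
As $K\to\infty$ the generalization error approaches (2.1), uniformly over students, by the central limit argument of section 3.2. Unlike in [1] and [14], the $R_k$ are not assumed equal.

**Theorem 4.** *There is a constant $\Lambda_0$ with the following property. Fix $\alpha$ and $T\ge0$ with $\Lambda\ge\Lambda_0$, and let $\zeta>0$. For all sufficiently large $K$, with probability tending to one as $n\to\infty$, the trained student has $R\ge1-\zeta$ and $\epsilon_g\le\epsilon_{opt}+\zeta$.*

The point is that $\Lambda_0$ depends on neither $\zeta$ nor $K$.

### 3.1. The Gaussian Model

Regard the normalized sums of hidden outputs,
$$W(w)=K^{-1/2}\sum_k\operatorname{sgn}(w_k\cdot\xi_k),$$
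and the corresponding $V$ of the teacher, as unit vectors in the space of square integrable functions of the input. Functions belonging to different receptive fields are orthogonal. These vectors therefore have the form (2.2.4), with $R$ given by (3.1), and they define a Gaussian model.

Suppose that two students differ in a fraction $d_k$ of the weights of unit $k$. That unit then gives different outputs with probability $\epsilon_k=\frac2\pi\arcsin\sqrt{d_k}$, and
$$|W-W'|^2=\frac4K\sum_k\epsilon_k,\qquad \ln\binom n{nd_k}\le nd_k\ln(e/d_k)\le2n\epsilon_k.$$
A ball of radius $\ell$ thus holds at most $(n+1)^Ke^{N\ell^2/2}$ students, and $W$ is sparse for fixed $K$.

Take as shells the sets with given $R_1,\dots,R_{K_0}$. There are at most $(n+1)^K$ of them, and $\ln|U|\le N(1-R)$. For $\Lambda_0$ large, (2.2.6) gives in the Gaussian model
$$\beta\,\mathbb E(\mathcal F_U-\mathcal F_v)\le-N(1-R)+o(N). \tag{3.1.1}$$

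### 3.2. Many Hidden Units

*Proof of Theorem 4.* For fixed $m$, the vector $(V,W(w^1),\dots,W(w^m))$ is a sum of independent centered vectors with entries at most $\min(K,L)^{-1/2}$ in size. The probability that all $m$ students answer correctly therefore differs from its value in the Gaussian model by an amount tending to zero as $K\to\infty$.

This convergence is uniform in $n$ and in the students. Indeed, any sequence has a subsequence along which the covariance matrix converges. The central limit theorem applies there, and each coordinate of the limit has variance one, so it vanishes with probability zero.

Let $T>0$, and replace the examples one at a time by those of the Gaussian model. Each contributes $T\ln(1+(e^{1/T}-1)Y)$ to $\mathcal F_U$, with $Y\in[0,1]$ as in the proof of Lemma 3. This function of $Y$ is a uniform limit of polynomials, and $\mathbb EY^m$ is an average of the probabilities just considered. Hence $\mathbb E\mathcal F_U/N$ differs in the two models by an amount tending to zero as $K\to\infty$, uniformly in $n$ and $U$. The same holds at $T=0$, since $\mathcal F_U$ at a small temperature $T'$ exceeds the maximum by at most $T'N\ln2$.

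For large $K$, (3.1.1) now shows that in the tree every shell with $R<1-\zeta$ has $\beta\,\mathbb E(\mathcal F_U-\mathcal F_v)\le-\zeta N/2+o(N)$. These shells are excluded by concentration, as in section 2.3. Since $\zeta$ is arbitrary, the statement on $\epsilon_g$ follows. ∎

Optimal learning does not hold at all loads. By symmetry the teacher may be taken uniformly random. For given inputs and given internal randomness the learner has at most $2^P$ possible outputs. The probability that $R\ge1-\zeta$ is then at most $2^{P-\rho N}(n+1)^Ke^{\zeta N}$, which vanishes for $\alpha<\rho$ and small $\zeta$. At each fixed $T$ there is thus a transition to optimal learning at finite $\alpha$.

## 4. Summary

Two binary networks were studied in which a finite fraction of the student's units is of no use for the rule. For the perceptron, the logarithm of the excess error was shown to be of order $-\min(\sqrt\alpha,\alpha/T)$ when this minimum is large. The optimum is then approached faster than any power of $\alpha$, but is not reached. For the tree committee machine without input noise it is reached at finite $\alpha$, in the limit of many hidden units.

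In both cases the shared weights behave, up to constants, as in the high temperature limit at temperature $\max(T,\sqrt\alpha)$. The difference between the machines comes from the entropy near the optimum. It is of order $(1-R)\ln\frac1{1-R}$ for the perceptron and $O(1-R)$ for the tree.

The sharp constant in the exponent, the location of the transition and the crossover as $\rho\to1$ remain open.

## A. Isolation of Typical Students

In both appendices $\alpha\ge1$, $0<\beta\le1$, and constants depend only on $B$. The system need not be homogeneous. For two states put
$$D=|y(z)-y(z')|,\qquad \ell_\mu=|x_\mu(w)-x_\mu(w')|\ge D.$$
All fields have the same law, that of $h=a+{}$a standard Gaussian. For a bounded function $\chi$ write
$$\tilde\chi(w)=\sum_\mu\left[\chi(h_\mu(w))-\mathbb E\chi(h)\right],\qquad\Delta\chi=\chi(h)-\chi(h'),$$
where $h,h'$ are the fields of two states on one example.

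**Two fields.** Let the two states be at distance $\ell$, so that the Gaussian parts have correlation $q=1-\ell^2/2$. Differentiating the bivariate normal distribution with respect to $q$ gives
$$\Pi(q):=\Pr(\Delta\theta\ne0)=\frac1\pi\int_q^1\frac{\mathbb Ee^{-a^2/(1+t)}}{\sqrt{1-t^2}}\,dt\le\frac\ell2. \tag{A.1}$$
The bound holds for a step at any threshold. In the other direction, for $0<r\le1$,
$$\Pr(|h|\le r,\ \Delta\theta\ne0)\ge c_1\min(r,\ell). \tag{A.2}$$

To see this, note that $|a|\le\sqrt{2B}$ with probability at least $1/2$. Condition on such an $a$, by symmetry with $a\ge0$. The density of $h$ is bounded below on $(-\min(r,\ell),0)$. Given $h$ in this interval, $h'$ is normal with mean $a(1-q)+qh$ and variance $1-q^2$. If $q\le0$ the mean is nonnegative, and it is positive when $q=-1$. If $q>0$ the mean is at least $-\ell$ and the variance at least $\ell^2/2$. In both cases $h'>0$ with probability bounded below.

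**One example.** Let $|f-\theta|\le1/4$ everywhere. By Hoeffding's inequality and a union bound,
$$\max_\Sigma|\tilde f|\le2\sqrt\alpha\,N\quad\text{with high probability and in the mean.} \tag{A.3}$$

Let $\langle\cdot\rangle$ denote the Gibbs average on a fixed nonempty $\Omega\subset\Sigma$ with weight $e^{\beta\tilde f}$, over one or two independent replicas. Write $\langle\cdot\rangle_{\mu,t}$ when example $\mu$ is given inverse temperature $t\in[0,\beta]$. The measure $\langle\cdot\rangle_\mu=\langle\cdot\rangle_{\mu,0}$ is independent of that example. For two replicas, the density of $\langle\cdot\rangle_{\mu,t}$ with respect to $\langle\cdot\rangle_\mu$ lies between $e^{-3}$ and $e^3$.

Differentiation in $t$ gives
$$\mathbb E\langle\tilde\chi\rangle=\frac12\sum_\mu\int_0^\beta\mathbb E\langle\Delta\chi\,\Delta f\rangle_{\mu,t}\,dt. \tag{A.4}$$
Since $(\Delta f)^2\ge|\Delta\theta|/4$, (A.2) with $r=1$ yields
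$$\mathbb E\langle\tilde f\rangle\ge c\beta P\,\mathbb E\langle D\rangle. \tag{A.5}$$

Define $\ell_2$ by $B\ell_2^{7/4}=1/(4B)$. Call $\Omega$ *spread* if each set $\{w\in\Omega:D(w,w_0)\le\ell_2\}$ contains at most a fraction $e^{-N/5B}$ of $\Omega$. By (2.2.1), $\Sigma$ is spread for large $N$. Put $\beta_1=1/(25B\sqrt\alpha)$.

**Lemma A1.** *Let $\Omega$ be spread. For $\beta\le\beta_1$, $\ \mathbb E\langle1\{D\le\ell_2\}\rangle=o(1)$. For $\beta\ge\beta_1$ and large $N$, $\ \mathbb E\langle\tilde f\rangle\ge c_2\sqrt\alpha\,N$.*

*Proof.* For $\beta\le\beta_1$, (A.3) shows that with high probability the Gibbs measure has density at most $e^{4N/25B}$ with respect to the uniform measure on $\Omega$. This gives the first claim. The second follows from (A.5) at $\beta=\beta_1$, since $\langle\tilde f\rangle$ increases with $\beta$. ∎

In particular, with $\bar\theta=\mathbb E\theta(h)$,
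$$c_2\sqrt\alpha\,N\le F-P\bar\theta\le2\sqrt\alpha\,N. \tag{A.6}$$

**Typical states.** The fields of a trained student have an excess just above zero. To measure it, let
$$\psi_r(h)=\operatorname{sgn}(h)\,1\{|h|\le r\},\qquad \psi=\psi_r-A^{-2}\psi_{Ar},\qquad\chi=\psi-\lambda\psi^2,\qquad\lambda=c_3/\sqrt\alpha,$$
where $A\ge1$ and $c_3$ are fixed below. Then $|\psi|\le1$ and $\mathbb E\psi^2\le2r$. The second term of $\psi$ ensures that $\int h^j\psi(h)\,dh=0$ for $j=0,1,2$. A state is called *$r$-typical* if
$$\sum_\mu\chi(h_\mu(w))\ge P(\mathbb E\psi+2\lambda r).$$

**Lemma A2.** *There are $A,c_3,\alpha_1$ such that the following holds for $\alpha\ge\alpha_1$, $\beta\ge\beta_1$, fixed $0<r\le1$ and spread $\Omega$. The expected Gibbs weight, for $f=\theta$, of the states that are not $r$-typical is $o(1)$.*

*Proof.* Put $m=\min(r,\ell)$. Almost everywhere $\psi_r(h)=2\theta(h)-\theta(h-r)-\theta(h+r)$. By (A.1) and the bound on the density of $h$, we have $\mathbb E|\Delta\psi_r|\le2\min(r,\ell)$ for every $r>0$. For $\lambda\le1/2$ it follows that
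$$\mathbb E|\Delta(\chi-\psi_r)|\le(2/A+8\lambda)m,\qquad\mathbb E(\Delta\chi)^2\le48m.$$

Take $f=\theta-\nu\chi$ with $0\le\nu\le\nu_0\le1/8$. Almost surely,
$$\Delta\chi\,\Delta f\ge1\{|h|\le r,\ \Delta\theta\ne0\}-|\Delta(\chi-\psi_r)|-\nu(\Delta\chi)^2.$$
Apply the density bounds to the three terms separately and use (A.2). This gives
$$\mathbb E\langle\Delta\chi\,\Delta f\rangle_{\mu,t}\ge\left[e^{-3}c_1-e^3(2/A+8\lambda+48\nu_0)\right]\mathbb E\langle\min(r,\ell_\mu)\rangle_\mu.$$
Choose $A$ large, and $\nu_0$ and an upper bound on $\lambda$ small, so that the bracket is at least $e^{-3}c_1/2$.

Now $\min(r,\ell)\ge r\ell/2$ and $\mathbb E(\Delta f)^2\le3\ell$. Using (A.4) for both $\chi$ and $f$, and then Lemma A1, we get
$$\mathbb E\langle\tilde\chi\rangle\ge cr\,\mathbb E\langle\tilde f\rangle\ge c_4r\sqrt\alpha\,N.$$
The constant $c_4$ does not depend on $\lambda$. Set $c_3=c_4/8$, so that the right side equals $8\lambda rP$, and take $\alpha_1$ so large that $\lambda$ obeys its bound.

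Integration over $\nu$ gives, for the Gibbs measure with $f=\theta$,
$$\mathbb E\ln\langle e^{-\beta\nu_0\tilde\chi}\rangle\le-8\beta\nu_0\lambda rP.$$
The logarithm has variance $O(N)$, by bounded differences. By Markov's inequality the set $\{\tilde\chi\le4\lambda rP\}$ therefore has exponentially small weight with high probability. States outside it are $r$-typical, since $\mathbb E\chi\ge\mathbb E\psi-2\lambda r$. ∎

**Lemma A3.** *There is $\ell_0\in(0,\ell_2]$ with the following property for $\alpha\ge\alpha_1$. For every $\eta>0$ there is a finite set of values $r\in(0,1]$ such that, if $\mathcal G$ is the set of states that are $r$-typical for all of them, then with high probability*
$$\#\{w\in\mathcal G:D(w,w_0)\le\ell_0\}\le|U|\,e^{\eta N/2+o(N)}\quad\text{for all }w_0.$$

*Proof.* Let $\ell$ be a negative power of 2, and put $k=\ell^{-2}$ and $r=\ell^{3/2}$. An *$\ell$-cluster* is a set of $k$ states with a common $u$ and mutual distances below $2\ell$, whose vectors $x_\mu$ have Gram matrix at least $\ell^2/4$ times the identity. This matrix has entries $1-D^2/2$ and does not depend on $\mu$.

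On one example the fields of a cluster can be written $h^i=h_0^i+\frac\ell2\varepsilon_i$, where the $\varepsilon_i$ are standard Gaussians, independent of each other and of the $h_0^i$. Let $\bar\psi(h_0)=\mathbb E\psi(h_0+\frac\ell2\varepsilon)$. Expand the Gaussian kernel to second order and use the three vanishing moments of $\psi$. This gives
$$|\bar\psi|\le C\ell^{-4}\int|h|^3|\psi(h)|\,dh\le Cr^4/\ell^4=C\ell^2.$$
So $\sum_i\bar\psi(h_0^i)$ is bounded by a constant, and its mean is $k\,\mathbb E\psi$.

Since $e^{x-x^2}\le1+x$ for $|x|\le1/2$, we have $e^{\lambda\chi}\le1+\lambda\psi$. Averaging first over the $\varepsilon_i$ and then using Hoeffding's lemma,
$$\mathbb Ee^{\lambda\sum_i\chi(h^i)}\le\mathbb E\prod_i\left(1+\lambda\bar\psi(h_0^i)\right)\le\mathbb Ee^{\lambda\sum_i\bar\psi(h_0^i)}\le e^{\lambda k\,\mathbb E\psi+C\lambda^2}.$$
As $P\lambda^2=c_3^2N$ and $kr=\ell^{-1/2}$, all states of the cluster are $r$-typical with probability at most
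$$\exp\left[-c_3^2N(2\ell^{-1/2}-C)\right].$$
By (2.2.1) the number of clusters is at most $\exp[N\ln2+4BN\ell^{-1/4}+o(N)]$. Choose a power of two $\ell_0\le\min(\ell_2,1/2)$ so small that the product of these bounds tends to zero for every $\ell\le2\ell_0$.

Given $\eta$, choose a power of two $\ell_1\le\ell_0$ with $B\ell_1^{7/4}\le\eta/2$. Use the values $r=\ell^{3/2}$ for the powers of two $\ell\in[\ell_1,2\ell_0]$. With high probability $\mathcal G$ contains no $\ell$-cluster at any of these scales.

Fix $u$, and suppose that $\mathcal G$ contains more than $Je^{\eta N/2+o(N)}$ states $(u,z)$ within $\ell_0$ of $w_0$, where $J$ is a constant. By (2.2.1), $J$ of them can be chosen with mutual distances in $(\ell_1,2\ell_0]$. Color each pair by the power of two $\ell$ with $\ell\le D<2\ell$ and by $\lfloor2D^2/\ell_1^4\rfloor$. If $J$ is large enough in terms of $\ell_1$, Ramsey's theorem gives $\ell_1^{-2}$ states all of whose pairs have one color.

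Keep $k=\ell^{-2}$ of them, and let $D_0\ge\ell$ be their least distance. Their Gram matrix equals
$$(1-D_0^2/2)\mathbf 1\mathbf 1^{\mathsf T}+(D_0^2/2)I$$
up to an error of norm at most $k\ell_1^4/4\le\ell^2/4$. They form an $\ell$-cluster, which is a contradiction. Summing over $u$ completes the proof. ∎

From now on $f=\theta$. Fix $0<\eta\le1/(4B)$ and put $s=\ln|U|+\eta N$. The *thinned set* $\Omega$ keeps each state with probability $e^{-s}$, independently of the other states and of the examples. If $\Omega$ is empty, its Gibbs averages and $\ln Q(\Omega)$ are set to zero.

**Lemma A4.** *For $\alpha\ge\alpha_1$, averaging also over the thinned set,*
$$\mathbb E\langle1\{w\ne w',\ D\le\ell_0\}\rangle=o(1).$$

*Proof.* The mean of $|\Omega|$ is at least $e^{3N/4B}$. The mean number of its states within $\ell_2$ of a given $w_0$ is at most $e^{N/4B+o(N)}$. By Chernoff's bound, with high probability $|\Omega|\ge\frac12e^{3N/4B}$ and all these numbers are below $e^{N/2B}$. Then $\Omega$ is spread, and for $\beta\le\beta_1$ Lemma A1 applies.

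For $\beta\ge\beta_1$, Lemma A2 allows us to restrict to $w'\in\mathcal G$. Condition on the examples, which determine $\mathcal G$. Let $G(w)$ be the Gibbs weight of $w$ in $\Omega$, zero if $w\notin\Omega$. For $w'\ne w$, adding $w'$ to $\Omega$ cannot increase $G(w)$. Hence
$$\mathbb E_\Omega[G(w)G(w')]\le\mathbb E_\Omega[G(w)1\{w'\in\Omega\}]\le e^{-s}\,\mathbb E_\Omega G(w).$$
Sum over $w'\in\mathcal G$ within $\ell_0$ of $w$, and then over $w$. On the event of Lemma A3 the result is at most $e^{-\eta N/2+o(N)}$. ∎

## B. The Free Energy Estimates

Let the system be homogeneous, with $\Omega$ and $s$ as above, and put $H^*=\max_\Sigma H$. Given the examples, $Q(\Omega)$ has mean $e^{-s}Q(\Sigma)$ and variance at most $e^{-s+\beta H^*}Q(\Sigma)$. By Chebyshev's inequality,
$$Q(\Sigma)\ge e^{2s+\beta H^*}\quad\Longrightarrow\quad\Pr{}_\Omega\left(Q(\Omega)\ge\tfrac12e^{-s}Q(\Sigma)\right)\ge1-4e^{-s}. \tag{B.1}$$

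**Proof of Proposition 2(i).** Regard the system as one with $|U|=1$, $\delta=0$ and $Z=\Sigma$, so that $s=\eta N$. At $\beta=b/\sqrt\alpha$, (A.3) and (A.5) give $\mathbb E\langle D\rangle\le C/b$ on the thinned set. Fix $b\ge1$ so large that $C/(b\ell_0)\le1/2$, and put $\alpha_0=\max(\alpha_1,b^2)$. By Markov's inequality and Lemma A4,
$$\mathbb E\langle1\{w=w'\}\rangle\ge1/2-o(1).$$

Suppose that $\Phi(\Sigma)\ge\beta F+3\eta N$ along a subsequence. By concentration, the hypothesis of (B.1) then holds with high probability. Every Gibbs weight in $\Omega$ is then at most $2e^{-\eta N}$ with high probability, contradicting the last display. Since $\eta$ can be arbitrarily small, (i) follows. ∎

Two more lemmas are needed for (ii). The first shows that thinning is cheap.

**Lemma B1.** *For $\beta\le\beta_*$, $\ \Phi(\Sigma)\le\mathbb E_\Omega\Phi(\Omega)+Cs+o(N)$.*

*Proof.* It is first shown that, with high probability,
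$$\max_\Omega H\ge H^*-C\sqrt\alpha\,s-o(N). \tag{B.2}$$
For $s>c_2^2N/4$ this follows from (A.3).

Otherwise add $P'=\lceil2\alpha s/c_2^2\rceil\le P$ new examples. Write the expected maximal score on all the examples as $(P+P')(\bar\theta+\omega)$. By (A.6),
$$c_2/\sqrt{2\alpha}\le\omega\le2/\sqrt\alpha.$$
The old maximizer scores $P'\bar\theta$ on average on the new examples. Hence $P(\bar\theta+\omega)\ge F-P'\omega$.

Let $\hat w$ be the maximizer for all the examples, with ties broken in a fixed order. Its total score is concentrated. Given this score, the set of examples it answers correctly is uniformly distributed, by exchangeability. So with high probability it scores at least $P(\bar\theta+\omega)-N^{2/3}$ on the old examples and at least $P'(\bar\theta+\omega)-N^{2/3}$ on the new ones.

Let $\mathcal N$ be the set of states satisfying the first of these inequalities. It is independent of the new examples. By Hoeffding's inequality, each of its members satisfies the second with probability at most
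$$e^{-2P'\omega^2+o(N)}\le e^{-2s+o(N)}.$$
Hence $|\mathcal N|\ge e^{3s/2}$ with high probability, and then $\Omega$ meets $\mathcal N$ with high probability. Since $P'\omega\le C\sqrt\alpha\,s$ and $H^*$ is concentrated around $F$, this proves (B.2).

If the hypothesis of (B.1) holds, then $\ln Q(\Sigma)\le\ln Q(\Omega)+s+\ln2$ with high probability. If it fails, (B.2) gives
$$\ln Q(\Sigma)\le2s+\beta H^*\le\ln Q(\Omega)+Cs+o(N).$$
Both logarithms lie between $0$ and $O(N)$, so expectations may be taken. ∎

The second lemma compares two geometries on one example. Let $G$ be a fixed probability measure on the states. Consider fields of the form (2.2.2) for two families of unit vectors, with scalar products $q'_{ww'}\le q_{ww'}$. Let $Y'$ and $Y$ be the corresponding values of $\sum_wG(w)\theta(h(w))$. Put $\vartheta=e^\beta-1$ and $\Gamma(Y)=\ln(1+\vartheta Y)$.

**Lemma B2.**
$$0\le\mathbb E\Gamma(Y')-\mathbb E\Gamma(Y)\le\frac{\vartheta^2}4\sum_{w,w'}G(w)G(w')\left[\Pi(q'_{ww'})-\Pi(q_{ww'})\right].$$

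*Proof.* We use Slepian's inequality in its functional form [15]. At fixed variances, raising the covariances of a Gaussian vector raises the mean of any smooth function with bounded derivatives whose mixed second derivatives are nonnegative. After $\theta$ is replaced by a smooth increasing approximation, any smooth convex function of $Y$ is of this kind. Condition on $a$ and pass to the limit. It follows that such a function has smaller mean at $Y'$ than at $Y$.

Apply this to $-\Gamma(Y)$ and to $\Gamma(Y)+\vartheta^2Y^2/2$, both convex on $[0,1]$. Then use
$$\mathbb EY^2=\bar\theta-\frac12\sum_{w,w'}G(w)G(w')\Pi(q_{ww'}).\qquad∎$$

**Proof of Proposition 2(ii).** For $j=0,\dots,P$ define system $j$ by
$$p_\mu(u)=p(u)\quad(\mu\le j),\qquad p_\mu(u)=p(u_0)\quad(\mu>j).$$
System $P$ is the given one. In system $0$ the fields do not depend on $u$, so $Q_0(\Sigma)=|U|\,Q(\{u_0\}\times Z)$.

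The step from $j-1$ to $j$ changes only example $j$. On that example the scalar products pass from $q=1-D^2/2$ to a value $q'\in[q-2\delta,q]$. Lemma B2 applies, with $G$ the Gibbs measure of the other examples. Its lower bound, used on all of $\Sigma$, gives the lower bound in (2.2.3).

For the upper bound, make the same steps on the thinned set. There are three kinds of pairs.

- Pairs with $w=w'$ contribute nothing.
- Pairs with $w\ne w'$ and $D\le\ell_0$ have expected weight $o(1)$, uniformly in $j$. This is Lemma A4 for system $j$, together with the density bound for removing one example.
- For the remaining pairs $q\le1-\ell_0^2/2$. Since $a$ has density at most $B$, we have $\mathbb Ee^{-a^2/(1+t)}\le B\sqrt{\pi(1+t)}$. By (A.1), $|d\Pi/dt|\le B/\ell_0$ for $t\le q$, so the bracket in Lemma B2 is at most $2B\delta/\ell_0$.

Summing over $j$ and using $\beta^2P\le b^2N$,
$$\mathbb E_\Omega\Phi(\Omega)\le\mathbb E_\Omega\Phi_0(\Omega)+CN\delta+o(N).$$
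Jensen's inequality over the thinning gives
$$\mathbb E_\Omega\Phi_0(\Omega)\le\mathbb E\ln\left(1+e^{-s}|U|\,Q(\{u_0\}\times Z)\right)\le\Phi(\{u_0\}\times Z)+\ln2.$$
With Lemma B1 we obtain
$$\Phi(\Sigma)-\Phi(\{u_0\}\times Z)\le C(\ln|U|+\eta N+N\delta)+o(N).$$
The constant does not depend on $\eta$, and letting $\eta\to0$ completes the proof. ∎
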